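# No step-size rule improves the $N^{-1/2}$ worst-case residual of the Chen–Teboulle decomposition method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor corrector proximal multiplier method of Chen and Teboulle lets the step size vary freely within a bounded interval. We ask what is gained by removing the bounds. For every $N$ we construct one linear program, of dimension polynomial in $N$, and one starting point, such that for every sequence of positive step sizes the Karush–Kuhn–Tucker residual of each of the first $N$ iterates is at least of order $N^{-1/2}$. The steps may be arbitrarily long and may be chosen with full knowledge of the problem. The primal and dual steps may also differ by a bounded factor. Constant steps attain this order. We deduce that the linear rate of Chen and Teboulle has the best possible dependence on the Lipschitz modulus, up to a constant, among all predetermined step sequences that keep the iterates uniformly bounded. For linear programs without inequality constraints, by contrast, long steps do improve the exponent $1/2$.

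*AMS Subject Classification:* 90C25, 90C60.

*Key words:* Convex programming; Proximal decomposition; Variable step sizes; Lower complexity bounds

## 1. Introduction

This paper determines how much the decomposition method of Chen and Teboulle [5] can gain, in the worst case, from the choice of its step sizes. For the optimality residual of its iterates, the gain is at most a constant factor.

The method applies to the problem

$$\text{(P)}\qquad \min\{f(x)+g(z): Ax=z\},$$

where $f$ and $g$ are closed proper convex functions. Given $w^k=(x^k,z^k,y^k)$ and a step $\lambda_k>0$, it computes

$$
\begin{aligned}
p^{k+1}&=y^k+\lambda_k(Ax^k-z^k),\\
x^{k+1}&=(I+\lambda_k\partial f)^{-1}(x^k-\lambda_kA^{T}p^{k+1}),\\
z^{k+1}&=(I+\lambda_k\partial g)^{-1}(z^k+\lambda_kp^{k+1}),\\
y^{k+1}&=y^k+\lambda_k(Ax^{k+1}-z^{k+1}).
\end{aligned}\tag{1.1}
$$

This is the exact form of the predictor corrector proximal multiplier method (PCPM). The saddle points of the Lagrangian of (P) are the zeros of the monotone operator

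$$S(x,z,y)=(\partial f(x)+A^Ty)\times(\partial g(z)-y)\times\{z-Ax\}.$$

We measure accuracy by the residual $R(w)=\operatorname{dist}(0,S(w))$.

Chen and Teboulle proved convergence whenever a saddle point exists and the steps stay in a compact subinterval of $(0,1/(2\max(1,\|A\|)))$. If $S^{-1}$ is Lipschitz continuous at the origin with modulus $a$, they obtained a linear rate, with ratio $1-\Omega(a^{-2})$ for large $a$. They also observed that the upper bound on the steps prevents them from carrying over the superlinear rate of the proximal method of multipliers [5, Remark 4.1].

Later work enlarged the range of constant steps. Shefi and Teboulle [15] relaxed the bound and proved ergodic rates. Becker [2] identified the method with a proximal point algorithm when $\lambda^2(1+\|A\|^2)<1$, from which $R(w^N)=O(N^{-1/2})$ follows. Ma [10], using a result of He, Ma and Yuan [7], extended convergence to $\lambda^2(1+\|A\|^2)<4/3$.

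For other algorithms, occasional steps far outside the stable range improve the order of convergence. Altschuler and Parrilo [1] showed this for gradient descent. Wu, Zheng, Cai and Luo [17] showed it for the extragradient method on unconstrained biaffine problems. The known lower bounds do not exclude such an improvement for the PCPM. Bounds of order $N^{-1/2}$ such as those of [6] concern stationary iterations, and the oracle bounds of [12, 13] have order $N^{-1}$. To our knowledge, nothing better than the latter was available for the PCPM with unrestricted steps.

We close this gap. Theorem 3.1 gives, for each $N$, a linear program with $\|A\|\le1$, a saddle point $w^*$ and a starting point $w^0\ne w^*$ such that

$$\inf_{\lambda_0,\dots,\lambda_{N-1}>0}\ \min_{0\le k\le N}R(w^k)\ \ge\ \frac{\alpha\|w^0-w^*\|}{\sqrt N},\tag{1.2}$$

where $\alpha>0$ is an absolute constant. Because the problem is fixed before the steps, (1.2) covers adaptive rules, random rules and line searches, even when rejected trials are not counted.

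The idea of making a long step overshoot a kink, and of chaining such events, comes from lower bounds for gradient descent; see [11, 16] and the sharp result in [8]. Those bounds concern predetermined schedules, so the hard function may depend on the schedule. Here one problem has to be ready for a long step at any time. This is possible because the predictor, the primal step and the corrector in (1.1) each multiply an overshoot by $\lambda_k$.

Section 2 constructs the linear programs, and Section 3 proves the lower bound. Section 4 gives the matching upper bound and treats the linear rate. Section 5 shows that the inequality constraints in the construction cannot be dropped, and compares the result with those for other methods. All norms are Euclidean, and $\delta(\cdot\,|X)$ denotes the indicator function of $X$.

## 2. A family of linear programs

We take $f(x)=\langle c,x\rangle+\delta(x|X)$, where $X$ is a product of closed intervals, and $g=\delta(\cdot\,|\{0\})$. Then (P) is the linear program

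$$\min\{\langle c,x\rangle: Ax=0,\ x\in X\}.\tag{2.1}$$

We start from $z^0=0$, so that $z^k=0$ for all $k$, and we omit $z$. It costs little to give the primal variables their own step $\mu_k$. With $P_X$ the projection onto $X$, we study

$$
\begin{aligned}
p^{k+1}&=y^k+\lambda_kAx^k,\\
x^{k+1}&=P_X\big(x^k-\mu_k(c+A^Tp^{k+1})\big),\\
y^{k+1}&=y^k+\lambda_kAx^{k+1},
\end{aligned}\tag{2.2}
$$

under the sole condition

$$\lambda_k>0,\qquad \lambda_k/\kappa\le\mu_k\le\kappa\lambda_k,\tag{2.3}$$

where $\kappa\ge1$ is fixed. The PCPM is the case $\kappa=1$.

Consider first a free scalar variable with zero cost and the constraint $\sigma x=0$. One iteration multiplies $(x,y)$ by

$$\begin{pmatrix}1-\lambda\mu\sigma^2&-\mu\sigma\\ \lambda\sigma(1-\lambda\mu\sigma^2)&1-\lambda\mu\sigma^2\end{pmatrix},\qquad\text{whose determinant is }1-\lambda\mu\sigma^2.\tag{2.4}$$

With $\sigma$ of order $N^{-1/2}$, this is the usual slow example for bounded steps. It fails for unrestricted steps: a step of length $\Lambda\ll1/\sigma$ does the work of about $\Lambda^2$ unit steps, and two steps with $\lambda=\mu=1/\sigma$ solve the problem exactly. We therefore add a second component that makes frequent long steps harmful.

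Its mechanism is as follows. Regard the sum of the steps as time, and suppose that a multiplier drifts at speed $v$ towards a level at which some variable leaves its bound. If a step of length about $\Lambda$ occurs just then, the predictor passes that level by about $\Lambda v$. The variable moves by about $\Lambda^2v$, and the corrector moves by about $\Lambda^3v$. We use this displacement to start new drifts, one for each possible waiting time $n\Lambda$ until the next long step. The $n$th drift receives a share proportional to $n^{-3/4}$, which is square summable, so it can sustain the speed $\Lambda^2n^{-7/4}v$. Speeds thus grow when the waiting times are well below $\Lambda^{15/7}$. The proof works because $15/7>2$.

We now give the construction. Let $\gamma\in(0,1]$ be a constant to be chosen in Section 3, let $N\ge512\kappa^{32}/\gamma^2$, and put

$$H=N^6,\qquad m=16N^2.$$

The program $(\mathrm P_N)$ is the direct sum of the following blocks.

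*Oscillators.* For $i=1,\dots,m$, let $\sigma_i^2=\gamma i/(mN)$ and take two copies of the scalar problem above with $\sigma=\sigma_i$. They start at $(x,y)=m^{-1/2}(1,0)$ and $(x,y)=m^{-1/2}(0,1)$.

*Relays.* A *scale* is a power of two $\Lambda$ with $2\kappa^{16}\le\Lambda\le H$. There is one block for each scale. Let

$$J=J(\Lambda)=\lceil368\log N/\log\Lambda\rceil.$$

The *nodes* of the block are the nonempty initial segments of the tuples of positive integers $(n_0,\dots,n_{J+1})$ that satisfy

$$n_0\le H,\qquad n_1+\dots+n_J\le J\Lambda^{15/14},\qquad n_{J+1}=H.\tag{2.5}$$

Deleting the last entry of a node $\nu$ gives its parent $\nu^-$. Nodes of length one are *roots*, and for them $\nu^-=\emptyset$. If the last entry of $\nu$ is $n$, define

$$\omega_\nu=\tfrac13n^{-3/4},\qquad v_\nu=\kappa^{-1}\Lambda^2n^{-7/4}v_{\nu^-},\qquad\theta_\nu=n\Lambda v_\nu,$$

beginning with $v_\emptyset=\kappa^2/(9\Lambda^4)$. Then

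$$3\theta_\nu=9\kappa^{-1}\omega_\nu\Lambda^3v_{\nu^-}.\tag{2.6}$$

Node $\nu$ has two variables: $e_\nu\in[0,v_\nu]$ with cost coefficient $0$, and $q_\nu\ge0$ with cost coefficient $\theta_\nu$. It has two constraints,

$$\omega_\nu q_{\nu^-}-e_\nu=0,\qquad e_\nu-q_\nu=0,$$

with multipliers $b_\nu$ and $h_\nu$ respectively. Here $q_\emptyset=0$. One may think of $b_\nu$ as a reserve that drives a clock $h_\nu$ at speed $e_\nu$. Initially $b_\nu=3\theta_\nu=\kappa\omega_\nu/\Lambda$ at each root, and all other relay variables and multipliers are zero.

With hats denoting predictors, (2.2) reads

$$
\begin{aligned}
\hat b_\nu^k&=b_\nu^k+\lambda_k(\omega_\nu q_{\nu^-}^k-e_\nu^k),\\
\hat h_\nu^k&=h_\nu^k+\lambda_k(e_\nu^k-q_\nu^k),\\
e_\nu^{k+1}&=P_{[0,v_\nu]}\big(e_\nu^k+\mu_k(\hat b_\nu^k-\hat h_\nu^k)\big),\\
q_\nu^{k+1}&=\Big[q_\nu^k+\mu_k\Big(\hat h_\nu^k-\theta_\nu-\sum_{\nu'\text{ child of }\nu}\omega_{\nu'}\hat b_{\nu'}^k\Big)\Big]_+,\\
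b_\nu^{k+1}&=b_\nu^k+\lambda_k(\omega_\nu q_{\nu^-}^{k+1}-e_\nu^{k+1}),\\
h_\nu^{k+1}&=h_\nu^k+\lambda_k(e_\nu^{k+1}-q_\nu^{k+1}).
\end{aligned}\tag{2.7}
$$

The origin is a saddle point of $(\mathrm P_N)$. The sum of $\omega_\nu^2$ over the children of one node, or over the roots of one block, is less than $1/3$. On a relay block we therefore have $\|Ax\|^2\le\sum_\nu(4e_\nu^2+\frac83q_\nu^2)$. Altogether,

$$\|A\|\le2,\qquad 2\le\|w^0\|^2\le2+\tfrac13\sum_\Lambda\kappa^2\Lambda^{-2}\le4.\tag{2.8}$$

With $L=\lfloor J\Lambda^{15/14}\rfloor$, the number of nodes in a block is at most

$$2H\sum_{j\le J}\binom Lj\le2H(3\Lambda^{15/14})^J\le2H\Lambda^{3J}\le2H(N^{368}H)^3.$$

So the dimension of $(\mathrm P_N)$ is polynomial in $N$.

We shall use only part of the residual. Let $\rho(w)^2$ be $\|Ax\|^2$ plus the sum of the squares of the oscillator components of $A^Ty$. Then

$$\rho(w)\le R(w),\qquad \rho(w)\le2\|w\|.\tag{2.9}$$

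## 3. A lower bound for the PCPM

In this section (2.2) is applied to $(\mathrm P_N)$ with any steps satisfying (2.3). We fix an index $K\le N$ and write $t_k=\sum_{j<k}\lambda_j$. The letter $C$ denotes constants that depend only on $\kappa$. In particular, they do not depend on $\gamma$.

The first lemma concerns the oscillators. Define

$$Q(s)=s\prod_{k<K}(1-\gamma\lambda_k\mu_ks/N).$$

**Lemma 3.1.** (i) $\displaystyle\rho(w^K)^2\ge\frac{2\gamma}{Nm}\sum_{i=1}^m|Q(i/m)|$.

(ii) *If $\rho(w^K)\le N$, then $t_K\le H$.*

**Proof.** Let $\Pi_i$ be the product of the first $K$ matrices (2.4) for $\sigma=\sigma_i$. The two oscillators with this coefficient contribute

$$\sigma_i^2\|\Pi_i\|_F^2/m\ge2\sigma_i^2|\det\Pi_i|/m$$

to $\rho(w^K)^2$, where $\|\cdot\|_F$ is the Frobenius norm. This proves (i).

For (ii) we use Markov's inequality [3]: a polynomial $P$ of degree $d$ satisfies $\|P'\|_\infty\le2d^2\|P\|_\infty$ on $[0,1]$. Here $d\le N+1$, so $2d^2\le8N^2=m/2$. By (i), $|Q(i/m)|\le8N^5/\gamma$ for all $i$. Every point of $[0,1]$ lies within $1/m$ of some $i/m$, and so

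$$\|Q\|_\infty\le8N^5/\gamma+\tfrac12\|Q\|_\infty.$$

Thus $\|Q\|_\infty\le16N^5/\gamma$. Two applications of Markov's inequality now give

$$\frac{2\gamma}N\sum_{k<K}\lambda_k\mu_k=|Q''(0)|\le1024N^9/\gamma.$$

Hence $t_K^2\le N\kappa\sum_{k<K}\lambda_k\mu_k\le512\kappa N^{11}/\gamma^2\le H^2$. □

We turn to the relays. Call a node $\nu$ *armed at index $l$* if $b_\nu^l\ge3\theta_\nu$ and all other variables and multipliers of $\nu$ and of its descendants vanish at iterate $l$. The roots are armed at index $0$.

**Lemma 3.2.** *Let $\nu$ be a node of scale $\Lambda$ with last entry $n$, armed at index $l$. Suppose that $1\le t_k-t_l\le n\Lambda$.*

(i) *We have $e_\nu^k=v_\nu$ and $q_\nu^k=0$.*

(ii) *If also $t_k-t_l>(n-1)\Lambda$ and $\lambda_k\ge3\Lambda$, then every child of $\nu$ is armed at index $k+1$.*

**Proof.** We omit the subscript $\nu$. At every iterate, $0\le e\le v$ and all the $q$-variables are nonnegative. Whatever happens at the other nodes, (2.7) therefore gives, for $l\le j<k$,

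$$\hat b^j\ge3\theta-v(t_{j+1}-t_l)\ge2\theta,\qquad\hat h^j\le v(t_{j+1}-t_l)\le\theta.\tag{3.1}$$

Since $\theta\ge\kappa v$, it follows that $e^{j+1}\ge\min(v,e^j+\lambda_jv)$. Hence

$$e^j\ge v\min(1,t_j-t_l),\qquad l\le j\le k.\tag{3.2}$$

In particular, $e^k=v$.

Next we claim that $q$, and all variables and multipliers of the descendants of $\nu$, vanish at the indices $l,\dots,k$. Suppose that they vanish at an index $j<k$. The predictors of the descendants are then zero, so their variables remain zero at index $j+1$. By (3.1),

$$q^{j+1}=[\mu_j(\hat h^j-\theta)]_+=0.$$

The multipliers of the descendants therefore remain zero too. This proves the claim and (i).

By the claim and (3.2),

$$h^k=\sum_{j=l}^{k-1}\lambda_je^{j+1}\ge v\int_0^{t_k-t_l}\min(1,s)\,ds=v(t_k-t_l-\tfrac12).$$

Under the hypotheses of (ii), this gives

$$\hat h^k-\theta\ge v\big((n-1)\Lambda-\tfrac12+3\Lambda-n\Lambda\big)\ge\Lambda v.$$

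The predictors of the descendants are still zero in iteration $k$. Thus their variables vanish at index $k+1$, while $q^{k+1}\ge\mu_k\Lambda v$. For each child $\nu'$, (2.6) yields

$$b_{\nu'}^{k+1}=\lambda_k\omega_{\nu'}q^{k+1}\ge9\kappa^{-1}\omega_{\nu'}\Lambda^3v=3\theta_{\nu'}.$$

All other multipliers of the descendants remain zero. □

An *interval* will mean a set $I$ of consecutive indices in $\{0,\dots,K-1\}$. Its *duration* is $\tau(I)=\sum_{k\in I}\lambda_k$.

**Lemma 3.3.** *Suppose that $\rho(w^K)\le N$. For every scale $\Lambda$ and every interval $I$,*

$$\#\{k\in I:\lambda_k\ge3\Lambda\}\le5J(\Lambda)+10\,\tau(I)\Lambda^{-29/14}.\tag{3.3}$$

**Proof.** Call an index $k$ long if $\lambda_k\ge3\Lambda$. We first show that an interval containing $2J+3$ long indices has duration greater than $\frac12J\Lambda^{29/14}$.

Suppose not, and let $i_0<\dots<i_{2J+2}$ be these indices. Select $k_j=i_{2j+1}$ for $0\le j\le J$, and define the waiting times

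$$\Delta_0=t_{k_0},\qquad\Delta_j=t_{k_j}-t_{k_{j-1}+1}\quad(1\le j\le J),\qquad\Delta_{J+1}=t_K-t_{k_J+1}.$$

Each waiting time includes a long step that was not selected. Together with Lemma 3.1(ii), this gives $3\Lambda\le\Delta_j\le H$. Put $n_j=\lceil\Delta_j/\Lambda\rceil\le2\Delta_j/\Lambda$ for $j\le J$, and $n_{J+1}=H$. Then (2.5) holds, so $\nu=(n_0,\dots,n_{J+1})$ is a node.

The root $(n_0)$ is armed at index $0$. By Lemma 3.2(ii) and induction, $(n_0,\dots,n_{j+1})$ is armed at index $k_j+1$ for $0\le j\le J$. Lemma 3.2(i), applied to $\nu$, shows that the component $e_\nu^K-q_\nu^K$ of $Ax^K$ equals $v_\nu$.

The arithmetic–geometric mean inequality gives $n_1\cdots n_J\le\Lambda^{15J/14}$. Since $\kappa\le\Lambda^{1/16}$ and $\Lambda^J\ge N^{368}$,

$$v_\nu=\frac19\Big(\frac{\Lambda^2}\kappa\Big)^J(n_0n_1\cdots n_JH)^{-7/4}\ge\frac{(\Lambda^{1/8}/\kappa)^J}{9H^{7/2}}\ge\frac{\Lambda^{J/16}}{9N^{21}}\ge\frac{N^2}9>N.$$

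This contradicts $\rho(w^K)\le N$.

Now divide the long indices of $I$ into successive groups of $2J+3$. The complete groups span disjoint intervals, so there are at most $2\tau(I)/(J\Lambda^{29/14})$ of them. There is at most one incomplete group. Since $2J+3\le5J$, we obtain (3.3). □

Summing over the scales bounds the total effect of the steps on the oscillators.

**Proposition 3.1.** *There is a constant $C_0\ge1$, depending only on $\kappa$, such that $\rho(w^K)\le N$ implies*

$$\sum_{k<K}\min(\lambda_k^2,N)\le C_0N.\tag{3.4}$$

**Proof.** Let $U\ge\sqrt N$. For every scale $\Lambda\le U$,

$$J(\Lambda)\le374\frac{\log N}{\log\Lambda}\le748\big(1+\log_2(U/\Lambda)\big).\tag{3.5}$$

Let $I$ be an interval in which all steps are smaller than $U$, and let $\Lambda_0\ge2\kappa^{16}$ be a power of two. No step exceeds $H$, by Lemma 3.1(ii). Hence each step of $I$ is either smaller than $3\Lambda_0$ or lies in $[3\Lambda,6\Lambda)$ for a scale $\Lambda\in[\Lambda_0,U]$. For $r=1,2$, the estimates (3.3) and (3.5) give

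$$
\begin{aligned}
\sum_{k\in I}\lambda_k^r&\le(3\Lambda_0)^rN+\sum_{\Lambda_0\le\Lambda\le U}(6\Lambda)^r\big(5J(\Lambda)+10\tau(I)\Lambda^{-29/14}\big)\\
&\le(3\Lambda_0)^rN+C_1U^r+C_1\tau(I)\Lambda_0^{\,r-29/14},
\end{aligned}
$$

where the sum runs over scales and $C_1$ is an absolute constant. Fix $\Lambda_0$, depending only on $\kappa$, so that $C_1\Lambda_0^{-15/14}\le1/2$. Taking first $r=1$ and then $r=2$, we obtain

$$\tau(I)\le C(N+U),\qquad\sum_{k\in I}\lambda_k^2\le CU^2.\tag{3.6}$$

Let $M(U)$ be the number of indices $k<K$ with $\lambda_k\ge U$, and suppose that $\sqrt N\le U\le H$. Removing the steps of length at least $U^2$ leaves at most $M(U^2)+1$ intervals. By (3.6), applied with $U^2$ in place of $U$, each has duration at most $CU^2$.

Our lower bound on $N$ ensures that there is a scale $\Lambda\in(U/6,U/3]$. By (3.3) and (3.5) for this scale, each of these intervals contains at most $C$ steps of length at least $U$. Thus

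$$M(U)+1\le C\big(M(U^2)+1\big).$$

Apply this with $U=N^4,N^2,N,N^{1/2}$. Since $M(N^8)=0$, we get $M(\sqrt N)\le C$.

The steps of length at least $\sqrt N$ therefore contribute at most $CN$ to (3.4). The others form at most $C$ intervals, and by (3.6) each of these also contributes at most $CN$. □

The main result follows.

**Theorem 3.1.** *For every $\kappa\ge1$ there is an $\alpha>0$ with the following property. For every $N\ge1$ there exist a linear program* (2.1)*, with $\|A\|\le1$, dimension polynomial in $N$ and saddle point $w^*=0$, and a starting point $w^0\neq w^*$, such that for all steps satisfying* (2.3) *the iterates* (2.2) *obey*

$$R(w^K)\ge\frac{\alpha\|w^0-w^*\|}{\sqrt N},\qquad K=0,\dots,N.$$

*In particular, this holds for the PCPM with arbitrary positive steps.*

**Proof.** Set $\gamma=1/(2\kappa C_0)$, which is legitimate because $C_0$ does not depend on $\gamma$. It suffices to treat $N\ge512\kappa^{32}/\gamma^2$. For smaller $N$ we use the program of the least such integer and decrease $\alpha$.

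Consider $(\mathrm P_N)$ and an index $K\le N$. Suppose first that $\rho(w^K)\le N$, so that (3.4) holds. For $s\in[0,1]$,

$$\prod_{k<K,\ \lambda_k<\sqrt N}(1-\gamma\lambda_k\mu_ks/N)\ge1-\gamma\kappa C_0=\tfrac12.$$

The product defining $Q$ has at most $C_0$ other factors, each of the form $1-\beta s$ with $\beta>0$.

Let $\eta=1/(32C_0)$. If $|1-\beta s|<\eta$ for some $s\in[0,1]$, then $\beta>1/2$, and all such $s$ lie in an interval of length at most $4\eta$. So the number of indices $i$ at which one of these factors has modulus less than $\eta$ at $s=i/m$ is at most

$$C_0(4\eta m+1)\le m/4.$$

At least $m/4$ indices $i>m/2$ remain, and for them $|Q(i/m)|\ge\eta^{C_0}/4$. Lemma 3.1(i) and (2.9) give

$$R(w^K)^2\ge\rho(w^K)^2\ge\frac{\gamma\eta^{C_0}}{8N}.$$

This bound also holds, trivially, when $\rho(w^K)>N$.

Finally, replace $(A,c)$ by $(A/2,c/2)$. With doubled steps the iterates are unchanged, while $R$ is halved. The theorem now follows from (2.8). □

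## 4. Rate of convergence

We return to the iteration (1.1) for a general problem (P). We first check that the order in Theorem 3.1 is attained by every step sequence admitted in [5]. For constant steps the order is known. The proof adapts the classical argument for the proximal point algorithm [4]. Write $B=[A,-I]$, so that $\|B\|^2=1+\|A\|^2$.

**Proposition 4.1.** *Let $w^*$ be a saddle point of* (P)*. If $\lambda_k\|B\|\le1/\sqrt2$ for all $k<N$, then*

$$R(w^N)^2\le\frac{4\|w^0-w^*\|^2}{\sum_{k<N}\lambda_k^2}.$$

**Proof.** Put $u=(x,z)$, $F(u)=f(x)+g(z)$, $r^k=Bu^k$ and $d^k=(u^k-u^{k+1})/\lambda_k$. By (1.1), $d^k\in\partial F(u^{k+1})+B^Tp^{k+1}$. Define

$$s^{k+1}=d^k+\lambda_kB^T(r^{k+1}-r^k)=(I-\lambda_k^2B^TB)d^k.$$

Then $(s^{k+1},-r^{k+1})\in S(w^{k+1})$. Let $V_k=\|s^k\|^2+\|r^k\|^2$ for $k\ge1$, and let $D_k=\|w^k-w^*\|^2$.

Monotonicity of $S$ between $w^{k+1}$ and $w^*$ gives, for any positive step,

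$$D_k-D_{k+1}\ge\lambda_k^2\big(\|d^k\|^2+\|r^{k+1}\|^2+2\lambda_k\langle Bd^k,r^{k+1}\rangle\big).\tag{4.1}$$

When $\lambda_k\|B\|\le1/\sqrt2$ we have $\|s^{k+1}\|\le\|d^k\|$, and so

$$D_k-D_{k+1}\ge(1-2^{-1/2})\lambda_k^2V_{k+1}\ge\tfrac14\lambda_k^2V_{k+1}.\tag{4.2}$$

For $k\ge1$, set $\xi=s^k-s^{k+1}$ and $\zeta=r^k-r^{k+1}$. Monotonicity between $w^k$ and $w^{k+1}$ gives $\langle\xi,d^k\rangle+\langle\zeta,r^{k+1}\rangle\ge0$. Hence

$$V_k-V_{k+1}\ge\|\xi\|^2+\|\zeta\|^2-2\lambda_k\langle B\xi,\zeta\rangle\ge0.\tag{4.3}$$

Sum (4.2) over $k<N$, and use (4.3) together with $R(w^N)^2\le V_N$. □

For $\|A\|\le1$, the constant step $1/2$ thus gives $R(w^N)\le4\|w^0-w^*\|/\sqrt N$. By Theorem 3.1, choosing the best steps separately for each problem improves this worst-case guarantee by at most an absolute factor.

Next we consider the linear rate. Call a fixed infinite sequence of positive steps *stable* if there is a $\Gamma<\infty$ such that

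$$\|w^k-w^*\|\le\Gamma\|w^0-w^*\|$$

for all $k$, all problems (P) with $\|A\|\le1$, all starting points and all saddle points.

**Remark 4.1.** Every sequence with values in $(0,1/2]$ is stable, by (4.2). Stable sequences can also be unbounded. Indeed, for $k\ge1$, monotonicity of $\partial F$ gives $\|d^k\|\le\|s^k+\lambda_kB^Tr^k\|$. If $\lambda_k\ge1$ and $\|A\|\le1$, then (4.1) yields

$$D_{k+1}-D_k\le\lambda_k^4\|Bd^k\|^2\le6\lambda_k^6V_k.$$

By (4.2) and (4.3), an immediately preceding run of $n$ steps of length $1/2$ decreases $D$ by at least $nV_k/16$. So we may insert arbitrarily long steps $\lambda$ into the constant sequence $1/2$ and keep $\Gamma=1$, provided that each is preceded by a run of at least $96\lambda^6$ short steps.

This freedom does not restore superlinear convergence, nor does it improve the dependence on $a$ in [5, Theorem 4.1].

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every stable sequence and every $a\ge2$, there is a problem* (P) *with scalar variables, $\|A\|\le1$ and a unique saddle point $w^*$, such that $\|w-w^*\|\le aR(w)$ for all $w$ and, from some starting point,*

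$$\limsup_{k\to\infty}\|w^k-w^*\|^{1/k}\ge\exp(-C/a^2).$$

**Proof.** Take $\kappa=1$ and run $(\mathrm P_N)$ with the steps $\lambda_k/2$. This is the same as running the rescaled program $(A/2,c/2)$ with the steps $\lambda_k$. Stability, (2.8) and (2.9) give $\rho(w^N)\le4\Gamma$. By Proposition 3.1, for all sufficiently large $N$,

$$\sum_{k<N}\min(\lambda_k^2,a^2)\le4C_0N.\tag{4.4}$$

Let $\varphi(t)=\max(0,-\log|1-t^2|)$. This function is integrable on $(0,\infty)$, and $\varphi(t)\le2t^2$ for $0\le t\le1/2$. Treating the cases $\lambda\le a/4$ and $\lambda>a/4$ separately, we find

$$a\int_{1/a}^{2/a}\varphi(\lambda\sigma)\,d\sigma\le C\min(\lambda^2,a^2)/a^2.$$

By (4.4) and Fatou's lemma, some $\sigma\in[1/a,2/a]$ satisfies

$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\varphi(\lambda_k\sigma)\le C/a^2.$$

Take $f=0$, $g=\delta(\cdot\,|\{0\})$ and $A=\sigma$. The only saddle point is $0$, and $R(w)\ge\sigma\|w\|$ for all $w$. The product $\Pi_N$ of the first $N$ matrices (2.4) satisfies

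$$\limsup_{N\to\infty}|\det\Pi_N|^{1/N}\ge\exp(-C/a^2).$$

One of the columns of $\Pi_N$ has norm at least $|\det\Pi_N|^{1/2}$. The conclusion therefore holds for one of the starting points $(1,0,0)$ and $(0,0,1)$. □

## 5. Comparison with other problems and methods

### 5.1. Programs without inequality constraints

Lower bounds for primal–dual methods are usually proved on unconstrained bilinear saddle problems. No such problem can prove Theorem 3.1, as the next result shows. It uses the power-law distribution of steps that Wu, Zheng, Cai and Luo [17] introduced for the extragradient method. We do not optimize the exponent.

**Proposition 5.1.** *There are constants $\beta>1/2$ and $C$ such that, for every $N\ge1$, some sequence of $N$ positive steps in* (1.1) *gives*

$$R(w^N)\le CN^{-\beta}\|w^0-w^*\|$$

*whenever $f$ is linear, $g=\delta(\cdot\,|\{b\})$, $z^0=b$, $\|A\|\le1$ and $w^*$ is a saddle point.*

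**Proof.** Let $G(t)$ be the matrix (2.4) with $\mu=\lambda$ and $t=\lambda\sigma$. After a translation and a singular value decomposition, it suffices to bound $\sigma\prod_k\|G(\lambda_k\sigma)\|$ uniformly for $0<\sigma\le1$. A direct computation gives

$$\|G(t)(x,y)\|^2=x^2+y^2-t^2\big(x^2+(1-t^2)(y+tx)^2\big).$$

Hence $\|G(t)\|\le e^{-t^2/8}$ for $t\le1/2$. Bounding the entries gives $\|G(t)\|\le2\max(1,t)^3$ for all $t$.

Fix an integer $\ell\ge0$. Put $\vartheta=1-1/768$ and $a_j=(4\vartheta)^{\ell-j}$. Use the step $1/2$ exactly $\lceil768a_0\rceil$ times and, for $1\le j\le\ell$, the step $2^{j-1}$ exactly $\lceil a_j\rceil$ times, in any order.

If $2^{-i-1}<\sigma\le2^{-i}$ with $0\le i\le\ell$, then

$$\sum_k\log\|G(\lambda_k\sigma)\|\le-\frac{a_i}{128}\Big(768\vartheta^i+\sum_{d=0}^{i-1}\vartheta^d\Big)+6a_i\sum_{d\ge1}d\,3^{-d}=-\tfrac32a_i.$$

Here the first term accounts for the levels $j\le i$, and the second for the levels $j>i$. Since $a_i\ge2^{\ell-i}$, we get

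$$\sigma\prod_k\|G(\lambda_k\sigma)\|\le2^{-i}/a_i\le2^{-\ell}.$$

If $\sigma\le2^{-\ell-1}$, every factor is at most one, and the bound $2^{-\ell}$ holds again.

The number of steps is $O((4\vartheta)^\ell)$. Take the largest $\ell$ for which it is at most $N$, and pad with steps $1/2$. If there is no such $\ell$, use only steps $1/2$ and enlarge $C$. The claim follows with $\beta=1/\log_2(4\vartheta)>1/2$. □

Thus long steps accelerate the PCPM on linear equations, and simple bounds on the variables suffice to remove the gain.

### 5.2. Modified methods

Rates of order $1/N$ are available once the algorithm or its output is changed. Averaging gives this rate for objective values and feasibility [15], as does the accelerated scheme of Sabach and Teboulle [14]. Anchoring a nonexpansive iteration gives it for the fixed-point residual [9]. Theorem 3.1 shows that no tuning of the steps can give such a rate for the residual of the PCPM iterates themselves.

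Our results leave three questions open. Theorem 3.1 does not cover primal and dual steps whose ratio is unbounded. Theorem 4.1 concerns predetermined sequences, and we have not proved a bound of order $a^2$ on the number of iterations for problem-dependent steps. Finally, the constant $\alpha$ is very small and the polynomial bounding the dimension has large degree, and we do not know their best values.
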